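# GUARANTEED CONFIDENCE INTERVALS FOR THE VARIANCE: A SHORT PROOF BY TRIMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Romano and Wolf obtained a finite sample confidence interval for the variance of a distribution on $[0,1]$ by letting the distribution range over a Kolmogorov-Smirnov band. They identified its endpoints and showed that its length is of order $n^{-1/2}$. We give a short elementary proof of these results. On the quantile scale, the two edges of a band of half-width $\epsilon$ are translates of one function. It follows that every variance in the band lies between $s$ and $s+2\epsilon$, where $ns$ is the $\epsilon$-trimmed sum of squares of the sample. This bounds the length with one third of the original constant. Since $s$ is attained, it also gives the lower endpoint in closed form, and that formula needs no support restriction. The upper endpoint comes from a pointwise comparison. We also note that one uniqueness assertion of Romano and Wolf requires $\epsilon<1/2$, and that the algorithms in their working paper need small corrections.

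**Keywords:** Confidence interval; Kolmogorov-Smirnov band; quantile function; trimmed mean.

## 1 Introduction

Let $X_1,\ldots,X_n$ be independent observations from a cumulative distribution function (c.d.f.) $F$. We want an interval that covers the variance $\sigma^2(F)$ with probability at least $1-\alpha$, for every $n$ and every $F$ in a large class. By the argument of Bahadur and Savage (1956), a finite upper limit is unavailable if one knows only that the variance exists. We therefore work mainly with the class $\mathbf F_0$ of all distributions on $[0,1]$. For lower limits we also allow the class $\mathbf F_1$ of all distributions on the line with finite variance.

Following Anderson's (1967) treatment of the mean, Romano and Wolf (2001), cited below as RW, took the range of the variance over a Kolmogorov-Smirnov (KS) confidence band. Coverage is then automatic. Their main result has three parts.

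1. Over $\mathbf F_0$ or $\mathbf F_1$, the smallest variance belongs to a c.d.f. that jumps from the lower edge of the band to the upper edge at its own mean (RW Propositions 3.3 and 3.7).
2. Over $\mathbf F_0$, the largest variance belongs to a c.d.f. that crosses the band horizontally, at a level that can be computed explicitly (RW Propositions 3.5 and 3.6).
3. Over $\mathbf F_0$, the length of the interval multiplied by $n^{1/2}$ is bounded in probability (RW Theorem 3.1).

For each endpoint, RW reduce the problem to a one-parameter family by integration by parts, and then optimize within the family by perturbation. They omit the final proof for the upper endpoint. The length is handled separately, through bounds on the first two moments.

The same extremal problems have been studied for general bands. Ferson et al. (2002) and Kreinovich, Xiang and Ferson (2006) give algorithms for the range of the variance of interval-valued data. Stoye (2010) bounds spread parameters jointly with the mean. Closest to our approach, Utkin and Destercke (2009, Proposition 3) use quantile functions to optimize the expectation of a unimodal function over a band. Together with the minimax formula for the variance in Walley (1991, Appendix G), their method turns each endpoint into a one-dimensional minimization, which then remains to be solved.

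The aim of this note is to prove all three parts more simply, by using a feature that general bands lack: the quantile functions of the two edges are translates of each other. One inequality, Lemma 3.1, then gives both the lower endpoint and the length, and no optimization is left to do. The translation is implicit in Anderson's limits for the mean, but we have not seen the lemma or the resulting trimmed formula elsewhere.

For the upper endpoint we combine two known devices. One is to compare second moments about the mean of the candidate, as RW do. The other is to optimize each quantile separately, as Utkin and Destercke do. Choosing the correct level at the outset makes perturbation, compactness and minimax arguments unnecessary.

Section 2 contains the probability that is needed. Section 3 proves the three parts. Section 4, on which the proofs do not depend, compares the outcome with the algorithms of RW. Section 5 concludes.

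## 2 The Interval and Its Coverage

Fix $0<\alpha<1$. Let $\hat F_n$ be the empirical c.d.f. of the data, and write $d_{KS}(F,G)=\sup_x|F(x)-G(x)|$. Let $H_n$ be the empirical c.d.f. of independent uniform variables $\xi_1,\ldots,\xi_n$ on $(0,1)$, and put $D_n=\sup_{0\le t\le1}|H_n(t)-t|$. Denote the $1-\alpha$ quantile of $n^{1/2}D_n$ by $c_n$, and set $\epsilon=n^{-1/2}c_n$. For $\mathbf F=\mathbf F_0$ or $\mathbf F_1$, the band is

$$R=\{G\in\mathbf F: d_{KS}(G,\hat F_n)\le\epsilon\},$$

and the endpoints of the interval are

$$\hat\sigma^2_{Min}=\inf_{G\in R}\sigma^2(G),\qquad \hat\sigma^2_{Max}=\sup_{G\in R}\sigma^2(G).$$

The quantile function $Q$ of a c.d.f. $G$ is defined on $(0,1)$ by the rule that $Q(u)\le x$ if and only if $u\le G(x)$. Quantile functions are exactly the nondecreasing left-continuous real functions on $(0,1)$, and $Q(\xi_1)$ has c.d.f. $G$. We write $\mu(Q)$ and $\sigma^2(Q)$ for the mean and variance of $G$, so that for every real $a$

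$$\int_0^1(Q-a)^2=\sigma^2(Q)+(\mu(Q)-a)^2. \tag{1}$$

Both statements of the next proposition are classical; see Shorack and Wellner (1986) for the methods. We prove them for completeness.

**Proposition 2.1** *(i) For every $n$ and every $F\in\mathbf F$, the interval $[\hat\sigma^2_{Min},\hat\sigma^2_{Max}]$ contains $\sigma^2(F)$ with probability at least $1-\alpha$.*

*(ii) For every $n$, $c_n\le(2/\alpha)^{1/2}$.*

**Proof:** (i) Represent $X_i$ as $Q(\xi_i)$, where $Q$ is the quantile function of $F$. Then $\hat F_n=H_n\circ F$, so $F\in R$ whenever $D_n\le\epsilon$.

(ii) Since $P(\xi_i>t\mid\xi_i>t')=(1-t)/(1-t')$ for $t'<t<1$, each process $1\{\xi_i>t\}/(1-t)-1$ is a right-continuous martingale. By independence, so is their average $M_t=(t-H_n(t))/(1-t)$. Doob's maximal inequality gives

$$P\Big(\sup_{t\le1/2}|M_t|>y\Big)\le \frac{E M_{1/2}^2}{y^2}=\frac1{ny^2}.$$

Now $|H_n(t)-t|\le|M_t|$, and the range $t\ge1/2$ is handled by the symmetry $\xi_i\mapsto1-\xi_i$. Hence $P(n^{1/2}D_n>z)\le2/z^2$. ∎

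RW use Kolmogorov's limit theorem in place of (ii). Massart (1990) gives the better bound $c_n^2\le\frac12\log(2/\alpha)$. Neither result is needed here.

## 3 Endpoints and Length

The description of the endpoints is deterministic. It holds for any sample, with or without ties, and any $\epsilon>0$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

### 3.1 Distributions on the Unit Interval

Take $\mathbf F=\mathbf F_0$. The edges of the band are the c.d.f.s $L,U\in\mathbf F_0$ given on $[0,1)$ by $L=\max(\hat F_n-\epsilon,0)$ and $U=\min(\hat F_n+\epsilon,1)$. In terms of the order statistics $X_{(i)}$, define

$$q(v)=\begin{cases}0,& v\le0,\\ X_{(\lceil nv\rceil)},&0<v\le1,\\ 1,&v>1,\end{cases}\qquad l(u)=q(u-\epsilon),\qquad r(u)=q(u+\epsilon).$$

For $0\le x<1$ we have $q(v)\le x$ if and only if $v\le\hat F_n(x)$. Thus, for $0<u<1$, the inequality $l(u)\le x$ means $u\le U(x)$, and $r(u)\le x$ means $u\le L(x)$. The condition $L\le G\le U$ that defines the band therefore reads

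$$l\le Q\le r\quad\text{on }(0,1). \tag{2}$$

We write $Q\in R$ when a quantile function satisfies (2).

Let $T=(\epsilon,1-\epsilon)$. For $\epsilon<1/2$ define

$$\tau=\frac1{1-2\epsilon}\int_Tq,\qquad s=\int_T(q-\tau)^2. \tag{3}$$

Thus $\tau$ is the $\epsilon$-trimmed mean. If $g=n\epsilon$ is an integer, then $s=n^{-1}\sum_{i=g+1}^{n-g}(X_{(i)}-\tau)^2$. For $\epsilon\ge1/2$ the set $T$ is empty, and we put $\tau=q(1/2)$ and $s=0$. In both cases $s$ is the minimum over $a$ of $\int_T(q-a)^2$, attained at $a=\tau$.

**Lemma 3.1** *Every $Q\in R$ satisfies $s\le\sigma^2(Q)\le s+2\epsilon$.*

**Proof:** Fix $a\in[0,1]$. Apply the nondecreasing function $(x-a)_+^2$ to (2) and integrate:

$$\int_{-\epsilon}^{1-\epsilon}(q-a)_+^2\ \le\ \int_0^1(Q-a)_+^2\ \le\ \int_{\epsilon}^{1+\epsilon}(q-a)_+^2 .$$

Each of the two outer ranges consists of $T$ and a piece of length at most $2\epsilon$. Hence

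$$0\le\int_0^1(Q-a)_+^2-\int_T(q-a)_+^2\le2\epsilon(1-a)^2 .$$

For the nonincreasing function $(x-a)_-^2$, the outer ranges change places, and we get the same bounds with $a^2$ in place of $(1-a)^2$. Adding, and using $a^2+(1-a)^2\le1$,

$$\int_T(q-a)^2\ \le\ \int_0^1(Q-a)^2\ \le\ \int_T(q-a)^2+2\epsilon .$$

Now minimize each of the three expressions over $a\in[0,1]$. ∎

To attain the lower bound, we move every quantile as close as possible to one point $t\in[0,1]$. The point of $[l(u),r(u)]$ nearest to $t$ is $J_t(u)$, where

$$J_t=\max\{l,\min(t,r)\}=t+(l-t)_+-(r-t)_-. \tag{4}$$

Clearly $J_t\in R$. Its c.d.f. equals $L(x)$ for $x<t$ and $U(x)$ for $x\ge t$, so it is the jump distribution of RW.

**Proposition 3.1** *We have $\hat\sigma^2_{Min}=\sigma^2(J_\tau)=s$ and $\mu(J_\tau)=\tau$. If $\epsilon<1/2$, then $\tau$ is the only solution of $\mu(J_t)=t$.*

**Proof:** If $\epsilon\ge1/2$, then $l\le\tau\le r$, so $J_\tau\equiv\tau$ and we are done. Let $\epsilon<1/2$. We have $q\le\tau$ to the left of $T$ and $q\ge\tau$ to the right of $T$. At each point at most one of the last two terms in (4) is nonzero, so

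$$\int_0^1(J_\tau-\tau)^2=\int_{-\epsilon}^{1-\epsilon}(q-\tau)_+^2+\int_\epsilon^{1+\epsilon}(q-\tau)_-^2=\int_T(q-\tau)^2=s.$$

By Lemma 3.1 no variance in $R$ is below $s$. So (1) forces $\sigma^2(J_\tau)=s$ and $\mu(J_\tau)=\tau$. For $t>\tau$, (4) gives in the same way

$$\mu(J_t)-t=\int_{-\epsilon}^{1-\epsilon}(q-t)_+-\int_\epsilon^{1+\epsilon}(q-t)_-\le\int_T(q-t)<0.$$

The case $t<\tau$ is symmetric. ∎

**Remark 3.1** RW assert uniqueness without restricting $\epsilon$, but it can fail for $\epsilon\ge1/2$. For the sample $\{0,1\}$, every $t\in[0,1]$ is then a solution. This does no harm. When $\epsilon\ge1/2$, the inequalities $l\le\tau\le r$ show that $J_t-t$ does not change sign, so every solution gives the correct minimum, zero.

For the upper endpoint, we move every quantile as far as possible from the mean. For $0\le p\le1$, let $C_p(u)=l(u)$ for $u\le p$ and $C_p(u)=r(u)$ for $u>p$. Then $C_p\in R$. Its c.d.f. is $\max\{\min(p,U),L\}$, the cross distribution of RW. Its mean

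$$\mu_p=\int_0^pl+\int_p^1r$$

is continuous and nonincreasing in $p$, while the midpoint $m=(l+r)/2$ is nondecreasing. We take the level at which the two pass each other:

$$p^*=\sup\{u\in(0,1):m(u)<\mu_u\},\qquad\sup\emptyset=0. \tag{5}$$

**Proposition 3.2** *We have $\hat\sigma^2_{Max}=\sigma^2(C_p)$ for every $p\in[0,1]$ such that*

$$m\le\mu_p\ \text{ on }(0,p)\qquad\text{and}\qquad m\ge\mu_p\ \text{ on }(p,1). \tag{6}$$

*The level $p^*$ satisfies (6).*

**Proof:** Condition (6) says that, for $u\ne p$, the value $C_p(u)$ is a point of $[l(u),r(u)]$ farthest from $\mu_p$. So for every $Q\in R$,

$$\sigma^2(Q)\le\int_0^1(Q-\mu_p)^2\le\int_0^1(C_p-\mu_p)^2=\sigma^2(C_p).$$

By monotonicity, $m(u)\le m(v)<\mu_v$ for $u<v<p^*$, and $m(u)\ge m(v)\ge\mu_v$ for $p^*<v<u$. Letting $v\to p^*$ gives (6) for $p^*$. ∎

Since $l$ and $r$ are step functions, (5) can be evaluated in one pass.

**Algorithm 3.1 (The upper endpoint)**

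1. List the values taken by $L$ and $U$ as $0=u_0<\cdots<u_k=1$. Apart from 0 and 1, they have the form $i/n\pm\epsilon$. On the $j$th cell $(u_{j-1},u_j)$, the functions $l,r,m$ have constant values $l_j,r_j,m_j$.
2. Starting from $\mu_0=\int_0^1r$, compute $\mu_{u_j}=\mu_{u_{j-1}}-(r_j-l_j)(u_j-u_{j-1})$. Stop at the first $j\ge1$ with $\mu_{u_j}\le m_j$.
3. If $\mu_{u_{j-1}}\le m_j$, then $p^*=u_{j-1}$. Otherwise $p^*=u_{j-1}+(\mu_{u_{j-1}}-m_j)/(r_j-l_j)$. Return $\sigma^2(C_{p^*})$.

Step 2 stops because $\mu_1=\int_0^1l\le m_k$. On all earlier cells $m(u)<\mu_u$, and on the $j$th cell $\mu_u$ is linear, so Step 3 yields (5). In its second case $\mu_{u_j}<\mu_{u_{j-1}}$, so the denominator is positive. After sorting, both endpoints cost $O(n)$ arithmetic operations.

### 3.2 The Length Bound

**Theorem 3.1** *Let $\mathbf F=\mathbf F_0$. For every $n$ and every sample in $[0,1]$,*

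$$n^{1/2}(\hat\sigma^2_{Max}-\hat\sigma^2_{Min})\le2c_n\le(8/\alpha)^{1/2}.$$

*In particular, the left side is bounded in probability under every $F\in\mathbf F_0$.*

**Proof:** By Lemma 3.1 both endpoints lie in $[s,s+2\epsilon]$. Apply Proposition 2.1(ii). ∎

The proof in RW gives $6c_n$ in place of $2c_n$.

**Remark 3.2** If only the length is wanted, there is a direct argument that does not use Section 3.1. Let $Y,Y'$ be independent with c.d.f. $G\in\mathbf F_0$. Then $\sigma^2(G)=E(Y'-Y)_+^2$, and $(Y'-Y)_+^2$ is twice the area of $\{(x,y):Y\le x<y<Y'\}$. This gives the identity of Hoeffding (1940): $\sigma^2(G)$ is the average of $vw$ over the triangle $0<x<y<1$, where $v=G(x)$ and $w=1-G(y)$. Note that $v+w\le1$. Replacing $G$ by another member of $R$ lowers each factor by at most $\delta=2\epsilon$, and so lowers the product by at most $\delta(v+w)\le\delta$. Hence the length is at most $2\epsilon$.

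For $\epsilon\le1/4$ the same argument gives the sharp bound $2\epsilon(1-2\epsilon)$. If $v,w\ge\delta$, the loss is at most $\delta(v+w-\delta)\le\delta(1-\delta)$. If, say, $v<\delta$, it is at most $vw\le v(1-v)\le\delta(1-\delta)$. The bound is attained when $n\epsilon$ is an integer and the sample consists of $n\epsilon$ ones and $n-n\epsilon$ zeros, since $R$ then contains the Bernoulli distributions with parameters $0$ and $2\epsilon$.

### 3.3 Distributions on the Whole Line

Take $\mathbf F=\mathbf F_1$. Now $\hat\sigma^2_{Max}=\infty$, because a small fixed fraction of the mass can be moved arbitrarily far without leaving $R$. Use the formulas for $L$ and $U$ on the whole line, and redefine $q(v)=-\infty$ for $v\le0$ and $q(v)=+\infty$ for $v>1$. This does not affect $\tau$ or $s$. Since $l\le X_{(n)}$ and $r\ge X_{(1)}$, formula (4) defines a bounded quantile function for each real $t$.

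**Proposition 3.3** *Proposition 3.1 holds for $\mathbf F_1$, with $t$ ranging over the line.*

**Proof:** The equivalence of $q(v)\le x$ and $v\le\hat F_n(x)$ now holds for all real $x$, so (2) again describes $R$. The lower bound in Lemma 3.1 and the proof of Proposition 3.1 involve the edges only through $(l-a)_+$ and $(r-a)_-$, which are still finite. They apply unchanged, with $a$ ranging over the line. ∎

## 4 Comparison with the Original Algorithms

All references in this section are to the 2001 working paper.

RW Algorithm 3.2 first finds a level $p_0$ that maximizes $V(p)=\sigma^2(C_p)$ over $u_0,\ldots,u_k$. It stops if $p_0$ satisfies (6). Otherwise there is an adjacent cell $j$ that either lies to the right of $p_0$ with $m_j<\mu_{p_0}$, or lies to the left with $m_j>\mu_{p_0}$. The level is then corrected to

$$p_1=p_0+\frac{\mu_{p_0}-m_j}{r_j-l_j}.$$

Steps 3 and 4 of RW write out this rule. They assume tacitly that $l$ and $r$ do not both jump at $p_0$, and that the denominator is not zero. Under these provisos, Proposition 3.2 and the following statement supply their omitted proof.

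**Proposition 4.1** *If $p_0$ does not satisfy (6) and $r_j>l_j$, then $\hat\sigma^2_{Max}=V(p_1)$.*

**Proof:** On cell $j$ we have $V'(p)=2(r_j-l_j)(\mu_p-m_j)$. If this had no zero in the cell, $V$ would be larger at the other end than at $p_0$. So it has a zero there, which must be $p_1$. Then $\mu_{p_1}=m(p_1)$, so $p_1$ satisfies (6). ∎

As an example, let $\hat F_n$ put equal mass on $0.1,\,0.2,\,0.3,\,0.7,\,0.9$, and let $\epsilon=0.2$. There are five cells of equal length, and $\mu_0=0.62$.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $l_j$ | 0 | 0.1 | 0.2 | 0.3 | 0.7 |
| $r_j$ | 0.2 | 0.3 | 0.7 | 0.9 | 1 |
| $m_j$ | 0.1 | 0.2 | 0.45 | 0.6 | 0.85 |
| $\mu_{u_j}$ | 0.58 | 0.54 | 0.44 | 0.32 | 0.26 |

Our Algorithm 3.1 stops at $j=3$ and gives $p^*=0.58$ and $\hat\sigma^2_{Max}=0.1785$. Here both $l$ and $r$ jump at $p_0=0.6$, so RW Algorithm 3.2 permits either its Step 3 or its Step 4. Step 4 gives the right value, while Step 3 gives about $0.1738$. The first proviso above therefore cannot be dropped from their algorithm. Ours needs neither proviso.

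For the lower endpoint, (3) gives $\tau=0.4$ and $\hat\sigma^2_{Min}=0.028$. RW Algorithm 3.1 starts from the jump point $0.3$, moves it to $0.45$, and returns $0.0286$. The discrepancy arises because their formula (12) shifts the whole atom at $0.3$, of mass $0.6$, whereas only mass $2\epsilon=0.4$ can move within the band. Their characterization of the minimizer is unaffected, and (3) replaces the search.

## 5 Conclusions

For data in $[0,1]$, every variance in a KS band of half-width $\epsilon$ lies in $[s,s+2\epsilon]$, and the trimmed value $s$ is attained. This accounts for both the lower endpoint and the length of the Romano-Wolf interval. It also identifies their implicitly defined jump point as the trimmed mean when $\epsilon<1/2$, with or without bounded support. The upper endpoint on $[0,1]$ is found by sending each quantile to the end of its range farther from the resulting mean. The interval itself is the one that RW defined, so it remains as conservative as before.

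## References

Anderson, T. (1967). Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. *Bull. ISI* **43**, 249–251.

Bahadur, R. and Savage, L. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* **27**, 1115–1122.

Ferson, S., Ginzburg, L., Kreinovich, V., Longpré, L. and Aviles, M. (2002). Computing variance for interval data is NP-hard. *ACM SIGACT News* **33**(2), 108–118.

Hoeffding, W. (1940). Maßstabinvariante Korrelationstheorie. *Schriften des Mathematischen Instituts und des Instituts für Angewandte Mathematik der Universität Berlin* **5**, 179–233.

Kreinovich, V., Xiang, G. and Ferson, S. (2006). Computing mean and variance under Dempster-Shafer uncertainty: towards faster algorithms. *International Journal of Approximate Reasoning* **42**, 212–227.

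Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Annals of Probability* **18**, 1269–1283.

Romano, J.P. and Wolf, M. (2001). Explicit nonparametric confidence intervals for the variance with guaranteed coverage. Working Paper 01-3, Statistics and Econometrics Series 2, Universidad Carlos III de Madrid.

Shorack, G.R. and Wellner, J.A. (1986). *Empirical Processes with Applications to Statistics.* Wiley, New York.

Stoye, J. (2010). Partial identification of spread parameters. *Quantitative Economics* **1**, 323–357.

Utkin, L. and Destercke, S. (2009). Computing expectations with continuous p-boxes: univariate case. arXiv:0906.1260.

Walley, P. (1991). *Statistical Reasoning with Imprecise Probabilities.* Chapman and Hall, London.
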